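# Spurious Correlations at Zero Test Loss: The Roles of Feature Learning and Over-Parameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider regression on a *core* feature $x\in\mathbb R^d$, which determines the label, and a correlated *spurious* feature $y\in\mathbb R^d$. Unregularized linear and random features models stop relying on $y$ once the sample size $n$ is a large multiple of $d$, however many parameters they have. We prove that this fails when features are learned. We train all $p$ weights of a residual gated network, such as a SwiGLU block, by online SGD on Gaussian data with linear labels. We determine the trained predictor on every test distribution with bounded fourth moments.

For $d\ll n\le p$ the test loss vanishes, while the amount of spurious correlations $\mathcal C$ settles at an explicit value: a weighted integral of the spurious correlations that the network went through during training. For isotropic core features and a normalized gate, we prove that this value is positive and find its order in terms of the data covariance. For bounded gates we also prove the converse, that $n\gg p$ samples remove the effect. The sample size needed to eliminate spurious correlations is then of the order of the number of parameters.

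## 1 Introduction

A model can predict well by using a feature that merely accompanies the label, such as the grass behind a cow, and then fail when the two are separated [2]. Two questions about this behavior are basic: whether more data cure it, and whether a larger model makes it worse. Sagawa et al. [3] showed that over-parameterization can be harmful when minority groups are re-weighted. Its effect on ordinary, unweighted training is less clear.

Bombari and Mondelli [1] introduced a model in which these questions can be answered exactly. The input $z=[x,y]$ is Gaussian and the label is linear in $x$. Spurious correlations are measured by the covariance $\mathcal C$ between the label and the output of the model after $x$ has been resampled. They computed $\mathcal C$ for ridge regression. They also showed that a wide ridgeless random features model acts as ridge regression with a penalty of order $d/n$, both in and out of distribution. In their theory, spurious correlations are therefore a by-product of regularization. They show up in the test loss, and they vanish as $n/d$ grows, at any width.

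We keep their data model and their measure $\mathcal C$, and we let the network learn its features. The network is a layer of gated linear units [4, 5] with a skip connection. There is no regularization, the target is realizable, and the covariance is well conditioned. Our contributions are as follows.

- We determine the trained predictor in and out of distribution (Theorem 1). On each Gaussian test distribution it is linear, but its coefficients depend on the test covariance. On the training distribution they equal the ground truth.
- We give an exact formula for the resulting spurious correlations, and we determine their sign and order (Theorem 2). Training masks the shortcut with a correction that weakens when $x$ and $y$ are decoupled. The effect can be large enough to reverse the prediction under a shift (Proposition 5.1).
- We show that the threshold for removing spurious correlations is at $n\asymp p$ (Theorem 3 and Corollary 6.1). With the same data and step size, a narrow and a wide network both reach negligible test loss, and only the wide one relies on $y$.

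## 2 Related work

**Over-parameterization and spurious correlations.** Known mechanisms for linear classifiers rest on memorizing minority samples, on the geometry of the margin, or on interpolating in dimension larger than the sample size [3, 6, 7]. For random features, over-parameterization can instead improve robustness to covariate shift [8, 9]. The mechanism found here involves no memorization, since each sample is used once.

**Feature learning under distribution shift.** The closest phenomenon is the feature contamination of Zhang et al. [10]. They prove that a two-layer ReLU network can generalize in distribution and fail out of distribution, while a linear network does not. Their background features are independent of the label, and the shift moves them outside their training range. Qiu et al. [11] and LaBonte and Muthukumar [12] study a simple spurious feature that competes with a harder core feature. In particular, [12] proves that SGD fails to learn an XOR signal when the minority fraction tends to zero. In our setting the target is linear and is learned perfectly in distribution. To our knowledge, neither an exact value of $\mathcal C$ nor a threshold at $n\asymp p$ was known for a network that learns its features.

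**High-dimensional dynamics of SGD.** Closed equations for the overlaps of online SGD go back to Saad and Solla [13], who also identified the phase in which all neurons are interchangeable. Rigorous versions appear in [14, 15], and our Lemma C.1 is an instance of their method. That the unaligned part of the weights smooths the activation is known from [16, 17]. Its effect on the in-distribution error is studied in [19]. Montanari and Urbani [18] found, by dynamical mean field theory, that overfitting occurs on a time scale proportional to the width. Our long-time argument adapts Katzenberger's idea of following a projection onto the manifold of minimizers [20, 21]. Identity (B.1) is a balancedness law in the spirit of [22].

## 3 Preliminaries

**Notation.** We set $D=2d$ and write $P_x,P_y$ for the projectors on the first and last $d$ coordinates. The constants $K,c>0$ may change from line to line. They depend only on $\lambda_\pm,\phi,\kappa$, introduced below, and never on the dimension, width, step size or training time. We write $A\asymp B$ if $cB\le A\le KB$. The $L^2$ norm under a law $\mathcal P'$ is $\|f\|_{\mathcal P'}$, and under $\mathcal N(0,\Sigma')$ it is $\|f\|_{\Sigma'}$.

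**Setting.** We use the data model of [1], with Gaussian and possibly vanishing label noise.

**Assumption 1 (Data distribution).** The samples are i.i.d., with $z=[x,y]\sim\mathcal N(0,\Sigma)$ and label $g=f^*(z)+\nu$. The spectrum of $\Sigma$ lies in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$, and $\operatorname{tr}\Sigma=D$. The target is $f^*(z)=z^\top\theta^*$, where $\theta^*=[\theta_x^*,0]$ has unit norm. The noise $\nu\sim\mathcal N(0,\sigma^2)$ is independent of $z$, with $0\le\sigma\le1$.

The blocks of $\Sigma$ are $\Sigma_{xx},\Sigma_{xy},\Sigma_{yx},\Sigma_{yy}$. The test loss is $\mathcal L(f)=\sigma^2+\|f-f^*\|_\Sigma^2$.

**Spurious correlations.** Let $\tilde x$ be an independent copy of $x$. Following [1], define
$$\mathcal C(f)=\operatorname{Cov}\big(f([\tilde x,y]),\,g\big).\tag{3.1}$$
The input $[\tilde x,y]$ has covariance $\Sigma_\otimes=\operatorname{diag}(\Sigma_{xx},\Sigma_{yy})$. Identifying a vector $\beta$ with the function $z^\top\beta$, we have
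$$\mathcal C(\beta)=\beta^\top P_y\Sigma\theta^*,\qquad |\mathcal C(f)-\mathcal C(f')|\le K\|f-f'\|_{\Sigma_\otimes}.\tag{3.2}$$

**Network and training.** The network has $m\ge3$ gated units and $p=(2m+1)D$ parameters:
$$f(z)=u^\top z+\frac1m\sum_{i=1}^m(v_i^\top z)\,\phi(w_i^\top z).\tag{3.3}$$
Since the output is scalar, the read-out weights are absorbed in the $v_i$. We initialize with $u=v_i=0$ and independent $w_i^0\sim\mathcal N(0,I/D)$. Each step takes a fresh sample and updates all weights simultaneously:
$$\begin{aligned}u&\leftarrow u-\eta\,(f(z)-g)\,z,\\ v_i&\leftarrow v_i-\eta\,(f(z)-g)\,\phi(w_i^\top z)\,z,\\ w_i&\leftarrow w_i-\eta\kappa\,(f(z)-g)\,(v_i^\top z)\,\phi'(w_i^\top z)\,z.\end{aligned}\tag{3.4}$$
This is SGD on the square loss in the mean-field scaling, and $\kappa>0$ is the relative learning rate of the gates. The step size is $\eta=\delta/D$, with $\delta\in(0,1]$. We write $f_k$ for the network after $k$ steps.

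**Assumption 2 (Gate).** The function $\phi$ is smooth, each of its derivatives of order at least one is bounded, and $\phi(0)\ge0$. For all $a>0$, we have $\phi(a)>\phi(-a)$ and $\phi'(a)>\phi'(-a)$.

Examples are positive multiples of SiLU (which gives SwiGLU), GELU and softplus. Bounded examples are a sigmoid with a negative bias and the clipped gate $\operatorname{softplus}(a)-\operatorname{softplus}(a-6)$. With $\omega\sim\mathcal N(0,1)$, set
$$\phi_q(a)=\mathbb E\,\phi(a+\sqrt q\,\omega),\qquad\mu(q)=\phi_q(0).$$
By Stein's lemma, Assumption 2 gives $\mu(q)>0$, $\mu'(q)>0$ and $\phi_q'(0)>0$ for every $q>0$.

## 4 Precise analysis for gated networks

**Warm-up: when the test loss controls $\mathcal C$.** We first record why simpler models cannot show the effect.

**Proposition 4.1.** *If $f$ has polynomial growth and its odd part is linear, then $|\mathcal C(f)|\le K\sqrt{\mathcal L(f)-\sigma^2}$.*

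*Proof.* Let $z^\top\beta$ be the odd part. By sign symmetry, $\mathcal C(f)=\mathcal C(\beta)=(\beta-\theta^*)^\top P_y\Sigma\theta^*$. Odd and even functions are orthogonal, so $\lambda_-\|\beta-\theta^*\|^2\le\mathcal L(f)-\sigma^2$. ∎

This covers linear models, and also bias-free two-layer networks with ReLU, SiLU or GELU activation and no gating.

**General case with trained gates.** For a covariance $\Sigma'$, define
$$q_{\Sigma'}(s)=\frac1D\operatorname{tr}\big(\Sigma'e^{2s\Sigma}\big),\qquad q=q_\Sigma .$$
Training is described by a deterministic flow for $u,v\in\mathbb R^D$ and $s\in\mathbb R$, started at zero:
$$\begin{gathered}\dot u=\Sigma h,\qquad\dot v=b\,\Sigma h,\qquad\dot s=2\kappa\,\mu'(q(s))\,v^\top\Sigma h,\\ b=\mu(q(s)),\qquad\beta=u+bv,\qquad h=\theta^*-\beta .\end{gathered}\tag{4.1}$$
Here $v$ is the common value of the $v_i$, and the gate weights are $w_i\approx e^{s\Sigma}w_i^0$. The number $b$ is the average gate on training inputs, and $\beta$ is the in-distribution predictor.

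By Lemma B.1, the flow converges exponentially to a point $(u_\infty,v_\infty,s_\infty)$ with $u_\infty+b_\infty v_\infty=\theta^*$. Define
$$f_\infty(z)=u_\infty^\top z+\mu\!\left(\frac{z^\top e^{2s_\infty\Sigma}z}{D}\right)v_\infty^\top z.\tag{4.2}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. Fix $m,\delta$ and $t>0$, and let $n=\lfloor t/\eta\rfloor$. Let $\mathcal P'$ be any test distribution with $\mathbb E(e^\top z)^4\le K_0$ for all unit vectors $e$. Then*
$$\limsup_{d\to\infty}\ \mathbb E\big[1\wedge\|f_n-f_\infty\|_{\mathcal P'}\big]\le K\Big(e^{-ct}+\delta^c+m^{-c}+\sqrt{t/m}+\sigma\sqrt{\delta t}\Big),\tag{4.3}$$
*where $K$ may also depend on $K_0$.*

In terms of the sample size, $t\asymp\delta n/d$ and $t/m\asymp\delta n/p$. With noiseless labels and a small constant $\delta$, the network is therefore close to $f_\infty$ throughout the over-parameterized range $d\ll n\le p$.

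Suppose that $z\sim\mathcal N(0,\Sigma')$, with the spectrum of $\Sigma'$ in $[\lambda_-,\lambda_+]$. The quadratic form in (4.2) then concentrates, so $f_\infty$ is within $K/\sqrt d$ in $L^2$ of the linear predictor
$$\beta_{\Sigma'}=u_\infty+b_{\Sigma'}v_\infty=\theta^*-(b_\infty-b_{\Sigma'})v_\infty,\qquad b_{\Sigma'}=\mu\big(q_{\Sigma'}(s_\infty)\big).\tag{4.4}$$
In particular $\beta_\Sigma=\theta^*$, so the test loss is asymptotically optimal. For random features, one linear predictor serves all test distributions [1, Theorem 2]. Here it changes with $\Sigma'$.

**Proof sketch.** A Grönwall bound loses a factor $e^{Kt}$ and so reaches only $t$ of order $\log m$. We reach $t$ of order $m$ in three steps.

*Step 1:* The Gram matrix of the weights remains almost invariant under relabeling of the neurons (Lemma C.1).

*Step 2:* At such points, the gradient of the loss is within $K/m$ of the gradient of an explicit reduced loss (Lemma C.2). The flow (4.1) is a gradient flow of the reduced loss, up to the same error.

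*Step 3:* Near the end of the flow, the zeros of the reduced loss form a non-degenerate manifold (Lemma C.3). We follow an approximate projection of the iterates onto it. This cancels the restoring force and leaves a drift of order $1/m$. The full proof is in Appendix C.

## 5 Roles of feature learning and simplicity bias

Write $\beta_\otimes,b_\otimes$ for the quantities in (4.4) with $\Sigma'=\Sigma_\otimes$. By Theorem 1 and (3.2), the spurious correlations of the trained network are described by $\mathcal C_\infty:=\mathcal C(\beta_\otimes)$.

**Theorem 2.** *Under Assumptions 1 and 2, we have $\dot b(t)>0$ for all $t>0$, and*
$$\mathcal C_\infty=\frac{b_\infty-b_\otimes}{\sqrt{1+b_\infty^2}}\int_0^\infty\mathcal C(\beta(t))\,\frac{\dot b(t)}{(1+b(t)^2)^{3/2}}\,dt,\tag{5.1}$$
$$b_\infty-b_\otimes\ \asymp\ \|\beta_\otimes-\theta^*\|\ \asymp\ \frac{\|\Sigma_{xy}\|_F^2}{d}.\tag{5.2}$$
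*Suppose in addition that $\Sigma_{xx}=I$, and that either $\mu(1)\ge1$ or $\theta^*$ lies in the span of two eigenvectors of $\Sigma$. Then $\mathcal C(\beta(t))\ge0$ for all $t$, and*
$$\mathcal C_\infty\ \asymp\ \|\Sigma_{yx}\theta_x^*\|^2\,\frac{\|\Sigma_{xy}\|_F^2}{d}.\tag{5.3}$$

The theorem holds for every $\kappa>0$ and is proved in Appendix B. The condition $\Sigma_{xx}=I$ is also used in [1] to determine the sign of $\mathcal C$. The condition $\mu(1)\ge1$ is a normalization, since multiplying $\phi$ by $\gamma$ amounts to multiplying the learning rate of the $v_i$ by $\gamma^2$.

Formula (5.1) explains the mechanism. Directions of large variance are learned first. They involve $y$, so $\mathcal C(\beta(t))$ rises before it returns to zero. The correction that brings it back is learned later, when the gates are more open, so a larger share of it is stored in the gated branch. The gates open by aligning with the directions of large variance of $\Sigma$. When $x$ and $y$ are decoupled they partly close, and the correction becomes too weak.

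The two factors in (5.3) have different origins. The first is the squared covariance between $y$ and the label. The second is of order one only if $x$ and $y$ are correlated along order $d$ directions, so the effect is absent from models with a single spurious coordinate. The effect also needs feature learning: by (B.1), $s_\infty=O(\kappa)$ and hence $\mathcal C_\infty=O(\kappa^2)$ as $\kappa\to0$.

**How large the effect can be.** Consider the synthetic data of [1], with parameters $\Lambda>1$ and $\alpha\in(0,1)$:
$$\Sigma_{xx}=I,\quad\Sigma_{yy}=\operatorname{diag}\Big(\Lambda,\tfrac{d-\Lambda}{d-1},\dots,\tfrac{d-\Lambda}{d-1}\Big),\quad\Sigma_{xy}=\big(\Sigma_{yy}-(1-\alpha^2)I\big)^{1/2},\quad\theta_x^*=e_1 .$$
The signal has unit variance. Let $\Sigma_{\rm rev}$ be the covariance of $[x,-y]$, in which the correlation is reversed.

**Proposition 5.1.** *For every $\varepsilon>0$ there are $\Lambda,\alpha,\gamma,\kappa$ such that, with $\phi=\gamma\cdot\mathrm{SiLU}$ and for all large $d$,*
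$$\mathcal C_\infty\ge1-\tfrac1{\sqrt2}-\varepsilon,\qquad\|f_\infty-f^*\|^2_{\Sigma_{\rm rev}}\ge4-\varepsilon .$$

The value $4$ is the loss of $-f^*$. The proof, in Appendix B, shows that the skip connection freezes at an early-stopped linear model, which here uses almost only $y$.

## 6 Role of over-parameterization

We now show that the restriction $t\ll m$ in Theorem 1 is sharp.

**Theorem 3.** *Let Assumptions 1 and 2 hold, with $\sigma=0$, $\phi$ bounded and $\delta\le(1+\|\phi\|_\infty^2)^{-1}$. Fix $m$ and $t>0$, and let $n=\lfloor t/\eta\rfloor$. For every $\Sigma'$ with spectrum in $[\lambda_-,\lambda_+]$,*
$$\limsup_{d\to\infty}\ \frac1n\sum_{k<n}\mathbb E\big[1\wedge\|f_k-f^*\|_{\Sigma'}\big]\le K\,(m/t)^c .$$

The proof, in Appendix C, combines two facts. The time-averaged test loss is at most about $1/t$ at every width. Moreover, a test loss much smaller than $1/m$ forces a small loss under $\Sigma'$. Together, the three theorems give the following threshold.

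**Corollary 6.1.** *Let Assumptions 1 and 2 hold, with $\sigma=0$, $\Sigma_{xx}=I$ and $\mu(1)\ge1$. Suppose that $\|\Sigma_{yx}\theta_x^*\|$ and $\|\Sigma_{xy}\|_F^2/d$ are bounded away from zero. There is $c_0>0$ such that, for every $\varepsilon>0$, there are $\delta$ and $K_\varepsilon$ with the following property. Fix $m$ and the ratio $n/d$, and let $f$ be the network at a uniformly random step $k<n$. For large $d$, with probability at least $1-\varepsilon$:*

1. *If $K_\varepsilon d\le n\le p$, then $\mathcal L(f)\le\varepsilon$ and $\mathcal C(f)\ge c_0$. This also holds for the last iterate.*
2. *If $n\ge K_\varepsilon p$ and $\phi$ is bounded, then $\mathcal L(f)\le\varepsilon$ and $|\mathcal C(f)|\le\varepsilon$.*

The constant $c_0$ does not depend on $\varepsilon$. However large $n/d$ is, a network with at least $n$ parameters keeps spurious correlations of size $c_0$, while a narrow network with a bounded gate removes them using the same samples.

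## 7 Conclusions

With fixed features, spurious correlations in this regression model are an estimation error that disappears along with the excess test loss. With learned gates, they persist long after the test loss has become negligible, for a number of samples proportional to the size of the network.

Our results have three main limitations. They concern one-pass SGD on Gaussian data. The limit $d\to\infty$ is taken at a fixed, arbitrarily large width. The converse, Theorem 3, is proved only for bounded gates, noiseless labels and a typical iterate. A natural next question is whether the same threshold holds when a fixed dataset is fitted to interpolation.

## Appendix A. Additional notation

We write $\mathbb E_k$ for the expectation given the initialization and the first $k$ samples. The symbol $o(1)$ refers to $d\to\infty$ with $m,\delta,t$ fixed. The norms $\|\cdot\|_{L^P}$ are taken under $\mathcal N(0,\Sigma)$. We use three standard Gaussian facts, for smooth $\varphi$ whose derivatives have polynomial growth.

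- **(G1)** The map $Q\mapsto\mathbb E_{\mathcal N(0,Q)}\varphi$ is differentiable on positive semidefinite matrices, with gradient $\frac12\mathbb E\nabla^2\varphi$. Hence the map and its gradient are Lipschitz on bounded sets.
- **(G2)** For a standard Gaussian vector in any dimension, $\mathbb E|\varphi-\mathbb E\varphi|^4\le K\,\mathbb E\|\nabla\varphi\|^4$.
- **(G3)** Let $X,X'$ be jointly Gaussian and centered, each with covariance $S$, and with cross-covariance $\tau S$. Then $\mathbb E\,\varphi(X)\varphi(X')=\sum_j\tau^j\,\mathbb E\varphi_j(X)^2$, where $\varphi_j$ is the Hermite component of degree $j$.

## Appendix B. Proofs for the limiting flow

**Lemma B.1.** *The flow (4.1) exists for all times, with $\|v\|\le1$ and $0\le s\le K$. It converges at rate $Ke^{-ct}$, and $h\to0$.*

*Proof.* We have $\frac d{dt}(\|\theta^*-u\|^2+\|v\|^2)=-2h^\top\Sigma h$, which bounds $u$ and gives $\|v\|\le1$. Differentiation also shows that
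$$\Psi(s):=\int_0^s\frac{\mu(q(s'))}{\mu'(q(s'))}\,ds'=\kappa\|v\|^2.\tag{B.1}$$
Thus $s\ge0$ and $q(s)\ge1$. Since $\mu'$ is bounded, $\Psi(s)\ge cs$, so $s\le K$.

Set $\Gamma=v^\top\Sigma h$. Then
$$\dot b=2\kappa\,\mu'(q(s))^2q'(s)\,\Gamma,\qquad\dot h=-(1+b^2)\Sigma h-\dot b\,v.\tag{B.2}$$
Since $\dot b\,\Gamma\ge0$,
$$\tfrac d{dt}\,h^\top\Sigma h\le-2\lambda_-(1+b^2)\,h^\top\Sigma h.\tag{B.3}$$
All velocities in (4.1) are at most $K\|h\|$, which proves convergence. ∎

Let $\rho$ be the spectral measure of $\Sigma$ at $\theta^*$, so that $\int\varphi\,d\rho=\theta^{*\top}\varphi(\Sigma)\theta^*$. Given the function $b(t)$, define for every $\lambda>0$ the scalar flow, started at zero,
$$\dot u_\lambda=\lambda h_\lambda,\qquad\dot v_\lambda=b\lambda h_\lambda,\qquad h_\lambda=1-u_\lambda-bv_\lambda .$$
The vectors $u,v,h$ are obtained by applying these functions of $\Sigma$ to $\theta^*$. In particular, $\Gamma=\int\lambda v_\lambda h_\lambda\,d\rho$.

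Put $\vartheta=\arctan b\in(0,\pi/2)$ and
$$A_\lambda=h_\lambda\cos\vartheta,\qquad B_\lambda=(1-u_\lambda)\sin\vartheta+v_\lambda\cos\vartheta .$$
This pair starts at $(\cos\vartheta_0,\sin\vartheta_0)$, and direct computation gives
$$\dot A_\lambda=-\lambda(1+b^2)A_\lambda-\dot\vartheta B_\lambda,\qquad\dot B_\lambda=\dot\vartheta A_\lambda,\qquad v_\lambda=B_\lambda\cos\vartheta-A_\lambda\sin\vartheta.\tag{B.4}$$

**Lemma B.2.** *For all $t>0$ we have $\Gamma>0$, so $b$, $s$ and $\|v\|$ increase. Moreover:*

- *(a) $B_\lambda\ge\sin^2\vartheta_0$;*
- *(b) $h_{\lambda'}<\max(h_\lambda,0)$ whenever $\lambda<\lambda'$;*
- *(c) $v_\lambda>0$;*
- *(d) $(\lambda\partial_\lambda A_\lambda)^2+(\lambda\partial_\lambda B_\lambda)^2\le(1-A_\lambda^2-B_\lambda^2)/4$.*

*Proof.* Near zero, $\Gamma(t)=\mu(1)\|\Sigma\theta^*\|^2t+O(t^2)$. Let $t_1\in(0,\infty]$ be its first positive zero. Then $\dot\vartheta>0$ on $(0,t_1)$. We prove (a)–(c) for $0<t\le t_1$, and then show that $t_1=\infty$.

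*(a)* While $B_\lambda>0$, the ratio $T_\lambda=A_\lambda/B_\lambda$ satisfies
$$\dot T_\lambda=-\lambda(1+b^2)T_\lambda-\dot\vartheta(1+T_\lambda^2),\qquad\tfrac d{dt}\log B_\lambda=\dot\vartheta\,T_\lambda .$$
The ratio starts positive, and $\frac d{dt}\arctan T_\lambda\ge-\dot\vartheta$ whenever $T_\lambda\le0$. Hence $T_\lambda\ge-\tan(\vartheta-\vartheta_0)$. Integrating gives $B_\lambda\ge\sin\vartheta_0\cos(\vartheta-\vartheta_0)\ge\sin^2\vartheta_0$.

By (a) and (B.4), $A_\lambda\exp(\lambda\int_0^t(1+b^2))$ strictly decreases. So $h_\lambda$ is positive until its first zero, if it has one, and negative afterwards.

*(b)* The difference $E=T_\lambda-T_{\lambda'}$ starts at zero and solves
$$\dot E=(\lambda'-\lambda)(1+b^2)T_\lambda-\big[\lambda'(1+b^2)+\dot\vartheta(T_\lambda+T_{\lambda'})\big]E .$$
Up to and including the first zero of $h_\lambda$, we therefore have $E>0$, and hence $B_\lambda\ge B_{\lambda'}$. This gives $A_\lambda\ge T_\lambda B_{\lambda'}>A_{\lambda'}$. After that zero, $h_{\lambda'}$ remains negative.

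*(c)* If $h_\lambda(t)>0$, then $h_\lambda$ has always been positive, so $v_\lambda>0$. Otherwise use (a) and the last identity in (B.4).

Suppose that $t_1<\infty$. By (b), there is $\lambda_0$ such that $(\lambda_0-\lambda)h_\lambda(t_1)\ge0$ on $[\lambda_-,\lambda_+]$. Using $\Gamma(t_1)=\dot b(t_1)=0$, we get
$$\dot\Gamma(t_1)=b\|\Sigma h\|^2+(1+b^2)\int(\lambda_0-\lambda)\,\lambda v_\lambda h_\lambda\,d\rho .$$
The integral is non-negative. Also $h\ne0$, since (B.2) is a homogeneous linear equation for $h$. Thus $\dot\Gamma(t_1)>0$, which is impossible at a first zero.

*(d)* Drop the subscript and write $(\tilde A,\tilde B)=\lambda\partial_\lambda(A,B)$. By (B.4),
$$\tfrac d{dt}\Big(\tilde A^2+\tilde B^2+\tfrac14(A^2+B^2)\Big)=-2\lambda(1+b^2)\big(\tilde A+\tfrac12A\big)^2\le0,$$
and the initial value is $1/4$. ∎

**Proof of Theorem 2.** Lemma B.2 and (B.2) give $\dot b>0$. Integrating $\dot B_\lambda=\dot\vartheta A_\lambda$ and using $h\to0$, we obtain
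$$v_\infty=\cos\vartheta_\infty\Big(\sin\vartheta_0\,\theta^*+\int_0^\infty h\,d(\sin\vartheta)\Big).$$
Apply the linear functional $\mathcal C$, for which $\mathcal C(\theta^*)=0$ and $\mathcal C(h)=-\mathcal C(\beta)$. Since $d(\sin\vartheta)=(1+b^2)^{-3/2}db$, formula (5.1) follows from (4.4).

By Lemma B.2(a), $\|v_\infty\|\asymp1$, so $s_\infty\asymp1$ by (B.1). Let $F=P_x-P_y$, so that $\Sigma_\otimes=(\Sigma+F\Sigma F)/2$. In an eigenbasis of $\Sigma$,
$$q(s)-q_{\Sigma_\otimes}(s)=\frac1{4D}\sum_{j,l}F_{jl}^2(\lambda_j-\lambda_l)\big(e^{2s\lambda_j}-e^{2s\lambda_l}\big).$$
At $s=s_\infty$, this is of the order of $\|\Sigma F-F\Sigma\|_F^2/D=8\|\Sigma_{xy}\|_F^2/D$. Both $q(s_\infty)$ and $q_{\Sigma_\otimes}(s_\infty)$ lie in $[1,K]$, where $\mu'\asymp1$. This proves (5.2).

Now let $\Sigma_{xx}=I$. Then $P_y\Sigma\theta^*=(\Sigma-I)\theta^*$. The measure $\rho$ has mean $1$ and variance $\|\Sigma_{yx}\theta_x^*\|^2$, and
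$$\mathcal C(\beta(t))=\int(1-\lambda)h_\lambda\,d\rho=\int(1-\lambda)(h_\lambda-h_1)\,d\rho.\tag{B.5}$$
Because $\Gamma>0$, part (c) shows that $h_\lambda>0$ somewhere on the support of $\rho$. If $\rho$ has at most two atoms, (b) then shows that $h_\lambda$ decreases on the support, so (B.5) is non-negative. For any $\rho$, (b) also makes the last integrand non-negative whenever $h_1\ge0$.

It remains to treat the case $h_1<0$ and $\mu(1)\ge1$. By (b), $h_\lambda$ changes sign exactly once, at some $\lambda_0<1$. Since $\vartheta_0\ge\pi/4$, parts (a) and (d) give
$$|\lambda\partial_\lambda B_\lambda|\le\sqrt3/4<1/2\le B_\lambda .$$
Hence $\lambda B_\lambda$ increases in $\lambda$. By the last identity in (B.4), $\lambda v_\lambda\le\lambda_0v_{\lambda_0}$ where $h_\lambda>0$, and the reverse inequality holds where $h_\lambda<0$. Therefore $0<\Gamma\le\lambda_0v_{\lambda_0}\int h_\lambda\,d\rho$, and
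$$\mathcal C(\beta(t))=\int(\lambda_0-\lambda)h_\lambda\,d\rho+(1-\lambda_0)\int h_\lambda\,d\rho\ge0 .$$

Finally, (d) gives $|\partial_\lambda h_\lambda|\le K$ on $[\lambda_-,\lambda_+]$, so (B.5) is at most $K\operatorname{Var}(\rho)$. For the lower bound, (B.4) gives $\partial_\lambda h_\lambda=-(1+\mu(1)^2)t+O(t^2)$, uniformly on that interval. For $t\le c$, we thus have $\mathcal C(\beta(t))\ge t\operatorname{Var}(\rho)/2$ and $\dot b\ge ct$. The integral in (5.1) is therefore of order $\operatorname{Var}(\rho)$, which proves (5.3). ∎

**Proof of Proposition 5.1.** The vectors $u,v$ stay in the plane of $(x_1,y_1)$. The flow depends on $d$ only through $q$, which converges locally uniformly to
$$q(s)=\tfrac12\big[(1+\alpha)e^{2s(1+\alpha)}+(1-\alpha)e^{2s(1-\alpha)}\big].$$
The limit of $q_{\Sigma_\otimes}$ has both prefactors $1\pm\alpha$ replaced by $1$, and that of $q_{\Sigma_{\rm rev}}$ has them exchanged. The convergence in Lemma B.1 is uniform in $d$, so it suffices to treat the limiting flow. Lemmas B.1 and B.2 apply to it unchanged. In this proof, constants do not depend on $\gamma$ or $\kappa$.

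Let $\mu_0$ be the function $\mu$ for SiLU. Both $\mu_0(q)/\sqrt q$ and $\sqrt q\,\mu_0'(q)$ are positive on $[1,\infty)$ and have positive limits. Since $q'\asymp q$, it follows that $\Psi(s)\asymp q(s)-1$. Take $\gamma\in(0,1]$ and $\kappa=M^2/\gamma^2$. Then (B.1) gives
$$b\asymp\gamma+M\|v\|.\tag{B.6}$$

Fix a small $\zeta>0$. If the increasing function $b\|v\|$ is at most $\zeta$ at time $1$, then
$$\|u(t)-(I-e^{-t\Sigma})\theta^*\|\le K\zeta\qquad(0\le t\le1).\tag{B.7}$$
For $\gamma=1$ and small $\zeta$ this cannot happen: it would give $\theta^{*\top}\dot v\ge c$ on $[0,1]$, and so $b\|v\|\ge c$ at time $1$. On the other hand, (B.6) and Grönwall's inequality give $b(1)\|v(1)\|\to0$ as $\gamma\to0$ with $M$ fixed. By continuity, for each $M$ there is $\gamma$ with $b(1)\|v(1)\|=\zeta$.

For this choice, (B.6) gives $b(1)^2\ge cM\zeta$, so $s_\infty\to\infty$ as $M\to\infty$. Also, (B.3) gives $\|u_\infty-u(1)\|\le K/b(1)^2\to0$. Hence $u_\infty$ can be made arbitrarily close to $u^{\rm es}=(I-e^{-\Sigma})\theta^*$, with $s_\infty$ arbitrarily large.

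By (4.4), $\beta_{\Sigma'}=\varrho\,\theta^*+(1-\varrho)u_\infty$ with $\varrho=b_{\Sigma'}/b_\infty$. As $s_\infty\to\infty$, the ratio $\varrho$ tends to $(1+\alpha)^{-1/2}$ for $\Sigma_\otimes$, and to $\sqrt{(1-\alpha)/(1+\alpha)}$ for $\Sigma_{\rm rev}$.

Now let $\alpha\to1$. The covariance of $(x_1,y_1)$ tends to $oo^\top$, where $o=(1,\sqrt\Lambda)$. Thus $u^{\rm es}\to a\,o/(1+\Lambda)$, with $a=1-e^{-(1+\Lambda)}$. The two quantities in the statement tend to
$$\Big(1-\frac1{\sqrt2}\Big)\frac{a\Lambda}{1+\Lambda}\qquad\text{and}\qquad\Big(1+a\,\frac{\Lambda-1}{\Lambda+1}\Big)^2 .$$
Choose $\Lambda,\alpha,\zeta,M$ in this order. ∎

## Appendix C. Proofs for stochastic gradient descent

Collect the parameters in the matrix $\Theta=[e,v_1,\dots,v_m,w_1,\dots,w_m]$, where $e=u-\theta^*$. Gradients are taken in the Hilbert norm
$$|\Theta|^2=\|e\|^2+\frac1m\sum_i\big(\|v_i\|^2+\|w_i\|^2/\kappa\big).$$
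Let $r=f-f^*$ and $L=\|r\|_\Sigma^2$. Then (3.4) reads
$$\Theta_{k+1}=\Theta_k-\eta G_k,\qquad G=(r(z)-\nu)\nabla r(z),\qquad\mathbb E_kG_k=\tfrac12\nabla L(\Theta_k).$$

Let $Q=\Theta^\top\Sigma\Theta$, and let $Q^{\rm sym}$ be its average over relabelings of the pairs $(v_i,w_i)$. We call $\Theta$ *symmetric* if $Q=Q^{\rm sym}$.

**Lemma C.1.** *Fix $m,\delta,t,R$. There is a sequence $\iota_d\to0$ such that, with probability $1-o(1)$, every iterate $\Theta_k$ with $k\le n$ that precedes the first exit from $\{|\Theta|\le R\}$ satisfies $\|Q-Q^{\rm sym}\|_{\rm op}\le\iota_d$.*

*Proof.* In this proof, constants may depend on $m,\delta,t,R$. The update has the form $\Theta-\eta z\psi^\top$, where $\psi=\psi(\Theta^\top z,\nu)$ is smooth and equivariant under relabeling. By Stein's lemma, $\mathbb E[z\psi^\top]=\Sigma\Theta H(Q)$, where $H_{jl}=\mathbb E\,\partial_j\psi_l$. By (G1), both $H(Q)$ and $N(Q)=\mathbb E\psi\psi^\top$ are Lipschitz on bounded sets.

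Put $\tilde\Sigma=\Sigma/(2\lambda_+)$ and $M_j=\Theta^\top\tilde\Sigma^j\Theta$ for $j\ge0$, so that $Q=2\lambda_+M_1$. The standard deviation of $z^\top\tilde\Sigma^jz$ is $O(2^{-j}\sqrt D)$. Before the exit, the increment of $M_j$ therefore has conditional mean
$$\eta\Big[-2\lambda_+\big(M_{j+1}H+H^\top M_{j+1}\big)+\frac\delta D\operatorname{tr}(\tilde\Sigma^j\Sigma)\,N\Big]+O(2^{-j}\eta D^{-1/2}).$$
Its conditional second moment is $O(4^{-j}\eta^2)$. By Doob's inequality, the supremum of the stopped martingale part has mean $O(2^{-j}\sqrt\eta)$.

The bracket defines a vector field on sequences $(M_j)$, with norm $\sum_j\|M_j\|_{\rm op}$. This field is Lipschitz on bounded sets, uniformly in $d$, and it commutes with relabeling. The initial sequence is within $O(D^{-1/2})$, in mean, of an invariant one. Grönwall's inequality, applied to the difference between $(M_j)$ and each of its relabelings, proves the claim. ∎

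We call such iterates *almost symmetric*. They lie within $o(1)$ of a symmetric point. Indeed, write $\Sigma^{1/2}\Theta=OQ^{1/2}$, where $O$ has orthonormal columns, and take $\Sigma^{-1/2}O(Q^{\rm sym})^{1/2}$.

**The reduced loss.** Let $\bar v,\bar w$ be the averages over neurons, and put $\tilde v_i=v_i-\bar v$ and $\tilde w_i=w_i-\bar w$. Define
$$\hat q=\frac1m\sum_i\tilde w_i^\top\Sigma\tilde w_i,\qquad\hat a=\frac1m\sum_i\tilde v_i^\top\Sigma\tilde w_i,\qquad\ell=e+\mu(\hat q)\bar v,\qquad\xi=(\ell,\bar w,\hat a),$$
$$r_0(z)=\ell^\top z+(\bar v^\top z)\big(\phi_{\hat q}(\bar w^\top z)-\phi_{\hat q}(0)\big)+\hat a\,\phi'_{\hat q}(\bar w^\top z),\qquad L_0=\|r_0\|_\Sigma^2.\tag{C.1}$$
The quantities $e,\bar v,\bar w,\hat q,\hat a$ are linear or quadratic in $\Theta$, with norms bounded independently of $m$ and $d$. Hence, on $\{|\Theta|\le R\}$, the derivatives of $\xi$ and $L_0$ of any fixed order are bounded independently of $m$ and $d$. Also $\|r_0\|_{L^4}\le K\|\xi\|$ there. In the next two lemmas, constants may depend on $R$.

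Set $Y=(e^\top z,\bar v^\top z,\bar w^\top z)$ and $X_i=(\tilde v_i^\top z,\tilde w_i^\top z)$. Then
$$r=\frac1m\sum_i\chi(Y,X_i),\qquad\chi(Y,X)=Y^{(1)}+\big(Y^{(2)}+X^{(1)}\big)\,\phi\big(Y^{(3)}+X^{(2)}\big).$$
Let $S=\frac1m\sum_i\operatorname{Cov}(X_i)$. At a symmetric point, the identity $\sum_iX_i=0$ implies that
$$(X_i)_i\text{ is independent of }Y,\qquad\operatorname{Cov}(X_i)=S,\qquad\operatorname{Cov}(X_i,X_j)=\tau_mS\quad(i\ne j),\tag{C.2}$$
where $\tau_m=-1/(m-1)$. Stein's lemma then gives $\mathbb E[r\mid Y]=r_0$.

**Lemma C.2.** *If $\Theta$ is symmetric and $|\Theta|\le R$, then*
$$|\nabla L-\nabla L_0|\le K/m,\qquad\mathbb E|G|^2\le KD\big(\|\xi\|^2+1/m+\sigma^2\big).$$
*For large $d$, the same holds at almost symmetric points.*

*Proof.* For any $\Theta$ and $|\tau|\le1$, let $U_\tau=\mathbb E\,\chi(Y,X)\chi(Y,X')$, where $(X,X')$ is as in (G3) and independent of $Y$. Then $U_0=L_0$. The covariance of these seven variables is a bounded quadratic form in $\Theta$, and it is affine in $\tau$. By (G1), $|\nabla U_\tau-\nabla U_0|\le K|\tau|$.

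The loss is a relabeling-invariant function of $Q$. By (C.2), its value at $Q^{\rm sym}(\Theta)$ is
$$\tfrac1mU_1+\big(1-\tfrac1m\big)U_{\tau_m}.\tag{C.3}$$
At a symmetric point, the gradient of the loss in $Q$ is itself invariant, so it pairs equally with $dQ$ and $dQ^{\rm sym}$. Hence $\nabla L$ is the gradient of (C.3) there. This proves the first bound.

Given $Y$, the vector $(X_i)_i$ is the image of a standard Gaussian vector under a linear map of norm at most $K$. The gradient of $r$ in $(X_i)_i$ has squared norm $m^{-2}\sum_i\|\nabla_X\chi(Y,X_i)\|^2$. By (G2), $\|r-r_0\|_{L^4}\le K/\sqrt m$. Moreover,
$$|\nabla r(z)|^2=\|z\|^2\Big(1+\frac1m\sum_i\big[\phi(w_i^\top z)^2+\kappa(v_i^\top z)^2\phi'(w_i^\top z)^2\big]\Big)$$
has $L^2$ norm at most $KD$. Cauchy–Schwarz gives $\mathbb E|G|^2\le KD(\|r\|_{L^4}^2+\sigma^2)$, and the second bound follows.

For fixed $m$, the quantities $\nabla L,\nabla L_0,\xi,\|r\|_{L^4}$ are Lipschitz on bounded sets, uniformly in $d$. Passing to an almost symmetric point thus costs $o(1)$, which is eventually less than $1/m$. ∎

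**Lemma C.3.** *Let $J$ be the differential of $\xi$. There is $c_1>0$ such that, on the set*
$$\mathcal U=\{|\Theta|\le R,\ \|\bar v\|\ge1/R,\ \hat q\ge1/2,\ \|\xi\|\le c_1\},$$
*we have $JJ^*\succeq cI$ and $L_0\asymp|\nabla L_0|^2\asymp\|\xi\|^2$. Moreover, $\nabla L_0=J^*\xi'+O(\|\xi\|^2)$ for a vector $\xi'$ with $\|\xi'\|\le K\|\xi\|$.*

*Proof.* Consider the variation $de=\ell'$, $dw_i=w'$, $dv_i=a'\tilde w_i/\hat q$. The map $J$ sends it to $(\ell',w',a')$. So $J$ has a bounded right inverse, and $JJ^*\succeq cI$.

Regard (C.1) as a function of the independent variables $\xi,\bar v,\hat q$. Both $r_0$ and its derivatives in $\bar v,\hat q$ have $L^2$ norm $O(\|\xi\|)$. The chain rule gives the last claim, with $\xi'=\partial_\xi L_0$.

The part of $r_0$ that is linear in $\xi$ is $r_1=\ell^\top z+\phi'_{\hat q}(0)\big((\bar v^\top z)(\bar w^\top z)+\hat a\big)$. It satisfies
$$\mathbb Er_1^2=\ell^\top\Sigma\ell+\phi'_{\hat q}(0)^2\Big[(\bar v^\top\Sigma\bar v)(\bar w^\top\Sigma\bar w)+(\bar v^\top\Sigma\bar w)^2+(\bar v^\top\Sigma\bar w+\hat a)^2\Big]\asymp\|\xi\|^2 .$$
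Both $L_0$ and $\langle\xi',\xi\rangle/2$ equal $\mathbb Er_1^2+O(\|\xi\|^3)$. For small $c_1$, this gives $L_0\asymp\|\xi'\|^2\asymp\|\xi\|^2$. The estimate on $|\nabla L_0|$ follows from $JJ^*\succeq cI$. ∎

**Proof of Theorem 1.** We may assume that $\delta+1/m$ is below a small constant, since otherwise (4.3) is trivial. Define the reference path $\Theta^{\rm ref}(t')$, for $0\le t'\le\infty$, by
$$e=u(t')-\theta^*,\qquad v_i=v(t'),\qquad w_i=e^{s(t')\Sigma}\,\tilde w_i^0 .$$
Along it, $\bar w=0$ and $\hat a=0$. Concentration of Gaussian quadratic forms gives $\hat q=(1-1/m)q(s)+o(1)$ in probability, uniformly in $s\in[0,K]$. We work on the event, of probability $1-o(1)$, that
$$|\hat q-q(s)|\le K/m,\qquad\|\bar w^0\|^2\le2/m,\qquad\tfrac1m\textstyle\sum_i\|w_i^0\|^2\le2 .$$
Fix a constant $R$ such that $|\Theta^{\rm ref}|\le R-1$ and $\|v_\infty\|\ge2/R$.

On this path $r_0=\ell^\top z$ is odd, while its first variations in $\bar w$ and $\hat a$ are even. Hence $\nabla L_0=\nabla(\ell^\top\Sigma\ell)$ there. The components of $\frac12\nabla L_0$ along $e,v_i,w_i$ are
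$$\Sigma\ell,\qquad\mu(\hat q)\Sigma\ell,\qquad2\kappa\mu'(\hat q)(\bar v^\top\Sigma\ell)\,\Sigma w_i .$$
Since $\ell=-h+O(1/m)$, comparison with (4.1) gives $\dot\Theta^{\rm ref}=-\frac12\nabla L_0(\Theta^{\rm ref})+O(1/m)$.

*Reaching the manifold.* Let $\Delta_k=\Theta_k-\Theta^{\rm ref}(\eta k)$, so that $|\Delta_0|^2\le K/m$. Stop when $|\Delta_k|>1$ or almost symmetry fails. Before stopping, Lemma C.2 gives
$$\mathbb E_k|\Delta_{k+1}|^2\le(1+K\eta)|\Delta_k|^2+K\eta(\delta+1/m).$$
At step $k_0=\lfloor t_0/\eta\rfloor$, the stopped process therefore has second moment at most $Ke^{Kt_0}(\delta+1/m)$. Choose $t_0=\min\{t,\,-c\log(\delta+1/m)\}$ with $c$ small, and put $\Delta=|\Theta_{k_0}-\Theta^{\rm ref}(\infty)|$. Markov's inequality and Lemmas B.1 and C.1 give
$$\mathbb P(\text{stopped by }k_0)+\mathbb E[1\wedge\Delta]\le K\big(e^{-ct}+\delta^c+m^{-c}\big)+o(1).\tag{C.4}$$

*Staying near the same point.* At $\Theta^{\rm ref}(\infty)$ we have $\|\xi\|\le K/m$. Hence there is a ball $\mathcal B$ around this point, of constant radius $c_2$, whose double lies in $\mathcal U$. Let $\pi$ be a smooth radial cutoff, equal to $1$ near $\mathcal B$ and supported in the doubled ball. Define
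$$\tilde L=\pi^2L_0,\qquad\Phi(\Theta)=\Theta-\pi\,J^*(JJ^*)^{-1}\xi .$$
By Lemma C.3, the first two derivatives of $\tilde L$ and $\Phi$ are globally bounded by $K$, and $|\Phi(\Theta)-\Theta|^2\le K\tilde L(\Theta)$ everywhere.

Condition on the first $k_0$ steps. Suppose that the process has not stopped and that $\Delta\le c_2/2$. Let $k_1$ be the first later step at which the iterate leaves $\mathcal B$ or almost symmetry fails, capped at $n$. Set $\epsilon_0=1/m+\delta\sigma^2$. For $k_0\le k<k_1$, Taylor's formula and Lemmas C.2 and C.3 give
$$\mathbb E_k\tilde L(\Theta_{k+1})\le L_0-c\eta L_0+\frac{K\eta}{m}\sqrt{L_0}+K\eta\delta\Big(L_0+\frac1m+\sigma^2\Big)\le(1-c\eta)L_0+K\eta\epsilon_0,$$
where $L_0=L_0(\Theta_k)$ and we used that $\delta$ is small. Put $\epsilon_1=(\Delta+1/m)^2+t\epsilon_0$. Summing over $k$,
$$\mathbb E\tilde L(\Theta_{k_1})+\eta\,\mathbb E\sum_{k_0\le k<k_1}\big(L_0(\Theta_k)+\epsilon_0\big)\le K\epsilon_1.\tag{C.5}$$

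On $\mathcal B$, the differential of $\Phi$ is $\Phi'=I-J^*(JJ^*)^{-1}J+O(\|\xi\|)$. Its leading part annihilates the range of $J^*$. Lemmas C.2 and C.3 therefore give
$$|\Phi'\,\nabla L|\le K(L_0+1/m).$$
Now write
$$\Phi(\Theta_{k+1})-\Phi(\Theta_k)=-\tfrac\eta2\Phi'\nabla L-\eta\,\Phi'(G_k-\mathbb E_kG_k)+O(\eta^2|G_k|^2).$$
We have $\eta^2\mathbb E_k|G_k|^2\le K\eta(L_0+\epsilon_0)$. By (C.5), the first and third terms sum to at most $K\epsilon_1$ in expected norm. The second terms form a martingale with second moment at most $K\epsilon_1$. Using (C.5) once more to replace $\Phi(\Theta)$ by $\Theta$ at both ends, we get
$$\mathbb E|\Theta_{k_1}-\Theta_{k_0}|\le K(\epsilon_1+\sqrt{\epsilon_1}).$$
Leaving $\mathcal B$ requires a displacement of at least $c_2/2$, so its probability obeys the same bound. Together with (C.4) and Lemma C.1, this bounds $\mathbb E[1\wedge|\Theta_n-\Theta^{\rm ref}(\infty)|]$ by the right-hand side of (4.3), plus $o(1)$.

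*From parameters to predictions.* By the fourth moment assumption,
$$\big\|(v^\top z)\phi(w^\top z)-(v'^\top z)\phi(w'^\top z)\big\|_{\mathcal P'}\le K\big(\|v-v'\|(1+\|w\|)+\|v'\|\,\|w-w'\|\big).$$
Averaging over neurons shows that $\Theta\mapsto f$ is $K$-Lipschitz from $\{|\Theta|\le R\}$ to $L^2(\mathcal P')$.

In the network at $\Theta^{\rm ref}(\infty)$, replacing $\tilde w_i^0$ by $w_i^0$ costs $K/\sqrt m$. For fixed $z$, and over the random initialization, the pre-activations are then i.i.d. centered Gaussians with variance $z^\top e^{2s_\infty\Sigma}z/D$. The output has mean $f_\infty(z)$ and variance at most $K(v_\infty^\top z)^2\|z\|^2/(mD)$. The integral of this variance under $\mathcal P'$ is at most $K/m$, which completes the proof. ∎

For the converse, define $V=\|e\|^2+\frac1m\sum_i\|v_i\|^2$.

**Lemma C.4.** *Let $\phi$ be bounded, let $\Theta$ be symmetric, and let $\Sigma'$ have spectrum in $[\lambda_-,\lambda_+]$. Then $\|r\|_{\Sigma'}\le K(mL)^cV^{1/2-c}$, for some $c\in(0,1/2)$.*

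*Proof.* Let $\chi_j$ be the Hermite component of $\chi(Y,X)$ of degree $j$ in $X$. By (C.3) and (G3),
$$L=\mathbb E\chi_0^2+\frac1m\sum_{j\ge2}\big(1-\tau_m^{\,j-1}\big)\,\mathbb E\chi_j^2 .$$
Since $|\tau_m|\le1/2$, the function $\tilde\chi=\chi-\chi_1$ satisfies $\mathbb E\tilde\chi^2\le2mL$. The component $\chi_1$ is linear in $X$, and $\sum_iX_i=0$ for every $z$. Hence $r=\frac1m\sum_i\tilde\chi(Y,X_i)$ pointwise.

By symmetry, $v_i^\top\Sigma v_i\le KV$ for each $i$. As $\phi$ is bounded, $\|\chi\|_{L^P}\le K_P\sqrt V$ for every $P\ge2$. The same bound holds for $\tilde\chi$. Indeed, $\chi_1=\sum_l\omega_l\,\mathbb E[\chi\omega_l\mid Y]$, where the at most two variables $\omega_l$ form an orthonormal basis of the linear forms in $X$.

Each $\tilde\chi(Y,X_i)$ depends only on the projection of $z$ onto a subspace of dimension at most five. On that subspace, both covariances have spectrum in $[\lambda_-,\lambda_+]$. Their density ratio thus has a moment of some fixed order greater than one that is bounded by $K$. Hölder's inequality and interpolation give, for a constant $P$,
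$$\|\tilde\chi(Y,X_i)\|_{\Sigma'}\le K\|\tilde\chi\|_{L^P}\le K\|\tilde\chi\|_{L^2}^{2c}\,\|\tilde\chi\|_{L^{2P}}^{1-2c}.$$
Average over $i$. ∎

**Proof of Theorem 3.** The residual $r$ is linear in $(e,v_1,\dots,v_m)$. Hence
$$\mathbb E_kV_{k+1}\le V_k-2\eta L(\Theta_k)+\eta^2(1+\|\phi\|_\infty^2)\,\mathbb E_k\big[r^2\|z\|^2\big].$$
Since $\|r\|_{L^4}^2\le KV$ and $\operatorname{Var}\|z\|^2\le KD$, the last expectation is at most $DL+K\sqrt D\,V$. The condition on $\delta$ then gives
$$\mathbb E_kV_{k+1}\le\big(1+K\eta/\sqrt D\big)V_k-\eta L(\Theta_k).$$
As $V_0=1$, we obtain
$$\max_{k\le n}\mathbb EV_k\le1+o(1),\qquad\frac1n\sum_{k<n}\mathbb EL(\Theta_k)\le\frac{1+o(1)}t.\tag{C.6}$$

The maximal inequality for non-negative supermartingales shows that $\max_{k\le n}V_k$ is tight as $d\to\infty$. Until $V$ exceeds a given level, (3.4) shows that $W=1+\frac1m\sum_i\|w_i\|^2$ satisfies $\mathbb E_kW_{k+1}\le(1+K'\eta)W_k$, with $K'$ independent of $d$. So $\max_{k\le n}|\Theta_k|$ is tight as well.

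By Lemma C.1, with probability tending to one, all iterates lie within $o(1)$ of symmetric points. Lemma C.4 therefore holds at all of them, up to an error that vanishes in probability. The function $(L,V)\mapsto L^cV^{1/2-c}$ is concave, so Jensen's inequality and (C.6) finish the proof. ∎

**Proof of Corollary 6.1.** By (5.3), $\mathcal C_\infty\ge2c_0$ for some $c_0>0$.

In case 1, up to rounding, we have $t/m\le3\delta$, $t\ge\delta K_\varepsilon/2$ and $4m+2\ge K_\varepsilon$. Taking $\delta$ small and then $K_\varepsilon$ large makes (4.3) arbitrarily small. For a uniformly random step, integrate (4.3) over times in $[0,t]$ using Fatou's lemma, which replaces $e^{-ct}$ by $1/(ct)$. Apply these bounds with the Gaussian laws of covariance $\Sigma$ and $\Sigma_\otimes$. The claim follows from (3.2), (4.4) and Markov's inequality.

In case 2, we have $t/m\ge2\delta K_\varepsilon$. After enlarging $K_\varepsilon$, the claim follows in the same way from Theorem 3. ∎
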